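\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\doop}{do}
\newcommand{\pa}{\mathrm{pa}(i)}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Nonparanormal Causal Effect Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central task of causal inference is to predict the result of an intervention
from observations alone. In a Gaussian system the answer is a regression
coefficient. For nonparanormal systems, \citet{mw} expressed it as a triple
series. In this paper, we give a short proof of their formula. An intervention
shifts one latent normal variable, so the causal effect is a one-dimensional
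Gaussian average, and the triple series is the expansion of that average in
moments. As printed, the theorem needs two corrections: a square is missing
from a definition, and the series can diverge. With the square restored, we
prove the formula under the original smoothness assumptions, subject only to
the necessary condition that the series converges at every expansion point.
\end{abstract}

\noindent\textbf{Keywords:} Causal effects, Gaussian copula, Nonparanormal
distribution, Taylor series.

\section{Introduction}

Many scientific questions ask how one variable would respond if another were
changed. When the experiment cannot be carried out, the response has to be
computed from the observational distribution and a causal graph. It is then
useful to have formulas that are easy to derive and whose range of validity is
known.

\citet{pearl} showed that the effect of an intervention can be found by
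adjusting for the parents of the manipulated variable. \citet{mkb} used this in
Gaussian models, where the effect is constant. \citet{llw} introduced the
nonparanormal distributions, which are coordinatewise monotone transforms of
Gaussian ones, and \citet{nmr} estimated effects among their latent Gaussian
variables. \citet[Theorem~1]{mw} gave the effect on the observed scale. Their
proof, the only one we know, expands the response in a Taylor series and
carries this series through a conditional expectation, an integral over the
parents and a derivative. It takes for granted both the expansion and the three
termwise operations.

We compute the causal effect before expanding anything. The parents and the
regression error then merge into one normal variable, and the two inner sums of
the formula reduce to one moment of that variable. The ingredients are known.
The normal law of the latent response under intervention appears in
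\citet[Proposition~3.1]{cc}, who apply it to a binary response.
Differentiating a Gaussian average in its mean is a form of the identity of
\citet{stein}. The moments that occur are the heat polynomials, whose
expansions were studied by \citet{rw}, and our summation argument is in the
spirit of the moment methods in \citet{hardy}. To avoid assuming analyticity we
use a theorem stated by Pringsheim and proved by \citet{boas}. We prove
everything that we need from these last five sources.

In Section~\ref{sec:graphs}, we recall the definition of a causal effect. In
Section~\ref{sec:main}, we state and prove the theorem. In
Section~\ref{sec:examples}, we show by example that the corrections cannot be
avoided.

\section{Causal effects in causal graphs}
\label{sec:graphs}

In this section we fix the quantity to be computed. Let $G$ be a causal
directed acyclic graph on $X_1,\ldots,X_{p-1},Y$, and let $\pa$ index the
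parents of $X_i$. If $Y$ is one of them, intervening on $X_i$ has no effect on
$Y$, and we exclude this case as \citet{mw} do. Otherwise the mean response to
setting $X_i=x$ is
\begin{equation}
E[Y\mid\doop(X_i=x)]=\int E[Y\mid X_i=x,\,X_{\pa}=x_{\pa}]\,dP(x_{\pa}),
\label{eq:adjust}
\end{equation}
and the \emph{causal effect} at $x_i$ is its slope,
\begin{equation}
\CE(Y\mid X_i=x_i)=\frac{\partial}{\partial x}E[Y\mid\doop(X_i=x)]\Big|_{x=x_i}.
\label{eq:def}
\end{equation}
This definition presupposes that $Y$ is integrable under $\doop(X_i=x)$ for
$x$ near $x_i$, and so do we.

\section{Causal effect for nonparanormal models}
\label{sec:main}

\subsection{General expression}

We write $(X_1,\ldots,X_{p-1},Y)\sim\mathrm{NPN}(0,\Sigma,f)$ if
$X_j=f_j(Z_j)$ and $Y=f_y(Z)$, where the transformations are strictly monotone,
$(Z_1,\ldots,Z_{p-1},Z)\sim N(0,\Sigma)$, and $\Sigma$ is a positive definite
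correlation matrix. With $J=(i,\pa)$, put
\[
(\beta_i,\beta_{\pa}^T)=\Sigma_{p,J}\Sigma_{J,J}^{-1},\qquad
\rho^2=\Sigma_{p,J}\Sigma_{J,J}^{-1}\Sigma_{J,p},\qquad
\tau^2=\operatorname{Var}(Z-\beta_iZ_i)>0.
\]
\citet{mw} print $\rho$ for our $\rho^2$, but use $1-\rho^2$ as the variance of
$Z$ given $Z_J$, which requires the definition above. Fix a point
$x_i=f_i(z_i)$ at which the factor $(f_i^{-1})'(x_i)$ of their formula is
defined. As usual, $(2r-1)!!=(2r-1)\cdots3\cdot1$, with $(-1)!!=1$ and $0^0=1$.

\begin{theorem}
\label{thm:main}
Let $(X_1,\ldots,X_{p-1},Y)\sim\mathrm{NPN}(0,\Sigma,f)$, with
$f_1,\ldots,f_{p-1}$ differentiable and $f_y$ infinitely differentiable. Then
\begin{equation}
\CE(Y\mid X_i=x_i)=\beta_i\,(f_i^{-1})'(x_i)\,E[f_y'(\beta_iz_i+W)],
\qquad W\sim N(0,\tau^2).
\label{eq:closed}
\end{equation}
Moreover, the formula
\begin{align}
\CE(Y\mid X_i=x_i)={}&\sum_{k=1}^{\infty}
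\sum_{r=0}^{\lfloor\frac{k-1}{2}\rfloor}\sum_{s=1}^{k-2r}
\frac{f_y^{(k)}(z_0)}{k!}\binom{k-2r}{s}\binom{k}{2r}
s\beta_i(\beta_iz_i-z_0)^{s-1}\nonumber\\
&\times E\bigl[(\beta_{\pa}^TZ_{\pa})^{k-2r-s}\bigr]\,
(2r-1)!!\,(1-\rho^2)^r\,(f_i^{-1})'(x_i)
\label{eq:series}
\end{align}
holds for every $z_0\in\R$ if and only if the series in $k$ converges for every
$z_0\in\R$. If $f_y$ is the sum on $\R$ of its Taylor series about a given
$z_0$, then convergence at that $z_0$ alone gives \eqref{eq:series} there.
\end{theorem}

\begin{proof}
The proof has three steps: we compute the effect, identify the terms of the
series, and sum them. Changing the signs of $Y$ and $f_y$ if necessary, assume
$f_y'\ge0$. Write $\mu=\beta_iz_i$ and $\kappa=\beta_i(f_i^{-1})'(x_i)$.

\medskip\noindent\emph{Step 1: the effect.}
Gaussian regression gives $Z=\beta_iZ_i+V+\varepsilon$, where
$V=\beta_{\pa}^TZ_{\pa}$ and $\varepsilon\sim N(0,1-\rho^2)$ is independent of
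$Z_J$. Formula \eqref{eq:adjust} fixes $Z_i$ and averages over $V$ and
$\varepsilon$. So, with $W=V+\varepsilon\sim N(0,\tau^2)$,
\[
E[Y\mid\doop(X_i=x)]=h\bigl(\beta_if_i^{-1}(x)\bigr),\qquad h(m)=E[f_y(m+W)].
\]
If $\beta_i=0$, both sides of \eqref{eq:closed} and \eqref{eq:series} vanish.
Otherwise $\kappa\ne0$, $h$ is finite near $\mu$, and by Tonelli's theorem $h$
is there an indefinite integral of
\[
E[f_y'(m+W)]=e^{-m^2/(2\tau^2)}\,E\bigl[f_y'(W)e^{mW/\tau^2}\bigr].
\]
The last expectation is convex in $m$ and finite almost everywhere near $\mu$,
hence finite and continuous near $\mu$. Thus $h'(\mu)=E[f_y'(\mu+W)]<\infty$,
and the chain rule gives \eqref{eq:closed}.

\medskip\noindent\emph{Step 2: the terms.}
Put $a=\mu-z_0$, $U=a+V+\varepsilon$ and $g(u)=f_y'(z_0+u)$, so that the effect
is $\kappa E[g(U)]$. Let $c_n=g^{(n)}(0)/n!$. The odd moments of $\varepsilon$
vanish, $E[\varepsilon^{2r}]=(2r-1)!!\,(1-\rho^2)^r$, and
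\[
\frac{s}{k!}\binom{k-2r}{s}\binom{k}{2r}=\frac{1}{(s-1)!\,(k-2r-s)!\,(2r)!}.
\]
By the multinomial theorem for $(a+V+\varepsilon)^{k-1}$, the $k$th term of
\eqref{eq:series} is therefore $\kappa\,c_{k-1}E[U^{k-1}]$. Hence
\eqref{eq:series} says exactly that
\begin{equation}
E[g(U)]=\sum_{n=0}^\infty c_nE[U^n].
\label{eq:moments}
\end{equation}

\medskip\noindent\emph{Step 3: the sum.}
Suppose that this series converges and that $g(u)=\sum_nc_nu^n$ on $\R$. Let
$q$ be the $N(a,\tau^2)$ density of $U$. Then
\begin{equation}
E[U^n]=\int_0^\infty u^n\bigl\{q(u)+(-1)^nq(-u)\bigr\}\,du,
\label{eq:fold}
\end{equation}
and the integrand does not change sign, because $q(u)/q(-u)=e^{2au/\tau^2}$.
Its absolute value thus has integral $|E[U^n]|$. For $0<\lambda<1$ we have
$\sum_n\lambda^n|c_nE[U^n]|<\infty$, so Fubini's theorem and $g\ge0$ give
\[
\sum_{n=0}^\infty\lambda^nc_nE[U^n]
=\int_0^\infty\bigl\{g(\lambda u)q(u)+g(-\lambda u)q(-u)\bigr\}\,du
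=\frac1\lambda\int_\R g(u)\,q(u/\lambda)\,du.
\]
Let $\lambda\uparrow1$. The left side tends to $\sum_nc_nE[U^n]$ by Abel's
theorem. The right side tends to $E[g(U)]<\infty$ by dominated convergence,
since $q(u/\lambda)\le q(u)$ for $|u|\ge|a|$ and the integrand is uniformly
bounded for $|u|\le|a|$. This proves \eqref{eq:moments}.

Finally, if the series converges for every $z_0$, the Taylor representation
need not be assumed. Indeed, for $z_0\ne\mu$ and any $R>0$, \eqref{eq:fold}
gives $|E[U^n]|\ge R^n\int_R^\infty|q(u)-q(-u)|\,du$, and this integral is
positive. So $c_nR^n$ is bounded for every $R$, and the Taylor series of $f_y$
at each $z_0\ne\mu$ has infinite radius of convergence. Such a function is the
sum of each of its Taylor series, by Proposition~\ref{prop:pb} in the Appendix.
The ``only if'' assertion is immediate.
\end{proof}

Steps 1 and 2 replace the whole calculation of \citet{mw}, and they perform no
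termwise operation on an infinite series. If one grants, as that calculation
does, that a Taylor series may be averaged term by term, the proof ends at
\eqref{eq:moments}. Step 3 and the Appendix serve only to remove this
assumption. Note also that \eqref{eq:closed} uses just one continuous
derivative of $f_y$.

\subsection{Special cases}

For normal and log-normal responses the average in \eqref{eq:closed} is
explicit. The first case below is Corollary~1 of \citet{mw}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\nu\in\R$ and $\sigma>0$. Then
\[
\CE(Y\mid X_i=x_i)=\sigma\beta_i(f_i^{-1})'(x_i)\times
\begin{cases}
1&\text{if }f_y(z)=\nu+\sigma z,\\
e^{\nu+\sigma\beta_iz_i+\sigma^2\tau^2/2}&\text{if }f_y(z)=e^{\nu+\sigma z}.
\end{cases}
\]
\end{corollary}

\noindent This follows from $f_y'=\sigma$ in the first case and from
$E[e^{\sigma W}]=e^{\sigma^2\tau^2/2}$ in the second.

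\section{Examples}
\label{sec:examples}

In this section we show that the printed theorem is false without the two
corrections. Take the graph $X_1\to Y$ with $f_1(z)=z$, latent correlation
$b\in(0,1)$, and $x_1=z_0=0$. Then $\beta_1=b$ and $\tau^2=1-b^2$. By Steps 1
and 2, the causal effect is $b\,E[f_y'(W)]$ and the series in
\eqref{eq:series} is
\[
b\sum_{r=0}^\infty\frac{f_y^{(2r+1)}(0)}{(2r)!}\,(2r-1)!!\,(1-\rho^2)^r,
\qquad \rho^2=b^2.
\]

\paragraph{The square is needed.}
For $f_y(z)=z+z^3$ the effect is $b\{1+3(1-b^2)\}$. The printed definition
$\rho=b^2$ would give $b\{1+3(1-b^4)\}$.

\paragraph{The series can diverge.}
For $f_y(z)=\arctan z$ the response is bounded and the effect is finite. The
series is $b\sum_r(-1)^r(2r-1)!!\,(1-b^2)^r$, whose terms are unbounded.

\paragraph{Convergence at one point is not enough.}
Let $f_y(z)=z+\int_0^ze^{-1/t^2}\,dt$, which is increasing and infinitely
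differentiable. Its derivatives of order at least two vanish at $0$, so the
series converges to $b$. The effect is $b+b\,E[e^{-1/W^2}]>b$. Thus the Taylor
hypothesis in the last sentence of Theorem~\ref{thm:main} cannot be dropped.

\section{Conclusion}

We have derived the nonparanormal causal effect from one Gaussian regression,
and the series of \citet{mw} from one application of the multinomial theorem.
Once $\rho$ is defined correctly, their conclusion can fail only through
divergence of the series at some $z_0$, so Theorem~\ref{thm:main} covers every
case in which that conclusion is true. The one-dimensional average
\eqref{eq:closed} gives the causal effect in the remaining cases as well.

\appendix
\section{Appendix: the Pringsheim--Boas argument}

The following is a variant of the theorem of \citet{boas}. We include the
classical Baire category proof for completeness.

\begin{proposition}
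\label{prop:pb}
Let $F:\R\to\R$ be infinitely differentiable, with a Taylor series of infinite
radius of convergence at every point except possibly one point $\mu$. Then $F$
is the restriction of an entire function.
\end{proposition}

\begin{proof}
On an open interval where $F$ is analytic, it agrees by the identity theorem
with an entire function, namely its Taylor series at any point of the interval
other than $\mu$. By continuity of the derivatives, this entire function is
also the Taylor series of $F$ at each finite endpoint. Hence the closed set $B$
of points where $F$ is not analytic has no isolated point, and it suffices to
show that $B$ is empty.

Suppose not. The set $B$ is covered by $\{\mu\}$ and the closed sets
\[
B_M=\{t\in B:|F^{(n)}(t)|\le M\,n!\text{ for all }n\ge0\},\qquad M=1,2,\ldots
\]
Since $\mu$ is not isolated in $B$, Baire's theorem gives an $M$ and an open
interval $I$ of length less than $1/2$ with $\emptyset\ne B\cap I\subset B_M$.
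Each $z\in I\setminus B$ lies in a component of $\R\setminus B$ that has an
endpoint $t\in B\cap I$. Expanding about $t$ gives
\[
\frac{|F^{(n)}(z)|}{n!}\le M\sum_{j=0}^\infty\binom{n+j}{n}2^{-j}=2^{n+1}M.
\]
The same bound holds on $B\cap I$. So the Lagrange remainders tend to zero
throughout $I$, and $F$ is analytic on $I$. This contradicts
$B\cap I\ne\emptyset$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Boas(1935)]{boas}
Boas, R.~P. (1935). A theorem on analytic functions of a real variable.
\emph{Bulletin of the American Mathematical Society} 41, 233--236.

\bibitem[Castelletti and Consonni(2020)]{cc}
Castelletti, F. and Consonni, G. (2020). Bayesian causal inference in probit
graphical models. arXiv:2009.04795.

\bibitem[Hardy(1949)]{hardy}
Hardy, G.~H. (1949). \emph{Divergent Series}. Clarendon Press, Oxford.

\bibitem[Liu et~al.(2009)]{llw}
Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal:
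semiparametric estimation of high dimensional undirected graphs.
\emph{Journal of Machine Learning Research} 10, 2295--2328.

\bibitem[Maathuis et~al.(2009)]{mkb}
Maathuis, M.~H., Kalisch, M. and B\"uhlmann, P. (2009). Estimating
high-dimensional intervention effects from observational data.
\emph{Annals of Statistics} 37, 3133--3164.

\bibitem[Mahmoudi and Wit(2016)]{mw}
Mahmoudi, S.~M. and Wit, E. (2016). Estimating causal effects from
nonparanormal observational data. arXiv:1611.08145. Our comments refer to this
version.

\bibitem[Nandy et~al.(2017)]{nmr}
Nandy, P., Maathuis, M.~H. and Richardson, T.~S. (2017). Estimating the effect
of joint interventions from observational data in sparse high-dimensional
settings. \emph{Annals of Statistics} 45, 647--674.

\bibitem[Pearl(2009)]{pearl}
Pearl, J. (2009). \emph{Causality: Models, Reasoning, and Inference}, 2nd
edition. Cambridge University Press.

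\bibitem[Rosenbloom and Widder(1959)]{rw}
Rosenbloom, P.~C. and Widder, D.~V. (1959). Expansions in terms of heat
polynomials and associated functions. \emph{Transactions of the American
Mathematical Society} 92, 220--266.

\bibitem[Stein(1981)]{stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Annals of Statistics} 9, 1135--1151.

\end{thebibliography}

\end{document}
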